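# Vanishing sets beyond full conditional independence

Claude

*Autonomous unpublished manuscript*

Chan, Chen and Yeung characterised the sets of vanishing atoms that correspond to full conditional independences. We extend their characterisation, for every $k$, to conditional independences that omit at most $k$ variables. We also determine all sign patterns of the atoms of polymatroids, of random variables, and of strictly positive distributions faithful to a graph. For strictly positive distributions on finite alphabets, we prove a sound and complete Markov property on graphs with forbidden transitions. For $k\le 1$, it decides which of these sets are the vanishing sets of such distributions. Finally, we identify the vanishing sets under which every polymatroid is an entropy function.

*Keywords:* conditional independence, I-measure, Markov random field, polymatroids

*Classification:* 62B10, 62H22, 94A17

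## 1. INTRODUCTION

A probabilistic model is often specified by the conditional independences (CIs) that it must satisfy. A CI is *full* (an FCI) if it involves all the variables. FCIs are particularly tractable, because each is equivalent to the vanishing of certain atoms of the information diagram [13]. The separations in a graph, which define a Markov random field (MRF), are the standard example.

Chan, Chen and Yeung [1] proved that a set of vanishing atoms corresponds to a list of FCIs if and only if it is *perfect*. It corresponds to an MRF if and only if it also has the *intersection property*. All sets that are not perfect fall into a single remaining case of their classification. This leads to the following question:

> *Which conditional independences correspond to a vanishing set that need not be perfect, and which distributions realise it?*

We prove the following results. All random variables have finite alphabets.

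- A vanishing set corresponds to CIs omitting at most $k$ variables if and only if it satisfies a connectivity condition, which we call *$k$-perfectness* (Theorem 1). The case $k=0$ is the characterisation in [1].
- One covering condition describes all the ways in which atoms can be positive, zero or negative. It is the same for polymatroids and for random variables (Theorem 2).
- For strictly positive distributions faithful to a graph, disconnected sets have zero atoms and induced paths have positive atoms. All other signs and zeros can be prescribed independently (Theorem 3).
- For strictly positive distributions, vanishing pairs and triples imply a global Markov property on a graph with forbidden transitions (Theorem 4). This characterises the 1-perfect sets realised by such distributions (Theorem 5). For perfect sets the criterion reduces to the intersection property, which is insufficient for 1-perfect sets.

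Section 2 fixes the notation. Section 3 proves these results, compares them with earlier work, and collects them into a classification. Section 4 determines when all polymatroids satisfying a vanishing set are entropy functions.

## 2. BACKGROUND AND PRELIMINARIES

Let $N=\{1,\dots,n\}$ with $n\ge2$, and write $\bar K=N\setminus K$. A *polymatroid* is a nondecreasing submodular function $h:2^N\to\mathbb R$ with $h(\emptyset)=0$. For disjoint $A,B,C$, put
$$I_h(A\wedge B|C)=h(A\cup C)+h(B\cup C)-h(A\cup B\cup C)-h(C).$$

For nonempty $K$, let $u_K(A)$ be $1$ if $A$ meets $K$ and $0$ otherwise. Every polymatroid has a unique expansion
$$h=\sum_{K\ne\emptyset}\mu_h(K)\,u_K .$$
The coefficient $\mu_h(K)$ is the *atom* written $I_h(\wedge K|\bar K)$ in [1]. We index it by $K$, whereas [1] indexes it by $\bar K$. Evaluation on the functions $u_K$ gives
$$\mu_h(K)=\sum_{S\subseteq K}(-1)^{|K\setminus S|}\bigl(h(N)-h(\bar S)\bigr),\tag{1}$$
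$$I_h(A\wedge B|C)=\sum_{L:\ L\cap C=\emptyset,\ L\cap A\neq\emptyset,\ L\cap B\ne\emptyset}\mu_h(L).\tag{2}$$
In particular, for distinct $a,b\in K$,
$$I_h(a\wedge b|\bar K)=\sum_{\{a,b\}\subseteq L\subseteq K}\mu_h(L).\tag{3}$$

Singleton atoms are nonnegative and do not occur in (2), so we impose no constraint on them.

**Definition 1. (Vanishing set)** A *vanishing set* $V$ is a family of subsets of $N$, each with at least two elements. The other subsets with at least two elements are *nonvanishing*. We write $\Lambda(V)$ for the set of polymatroids with $\mu_h(K)=0$ for all $K\in V$. The vanishing set of $h$ is $V(h)=\{K:|K|\ge2,\ \mu_h(K)=0\}$.

Write $I_V(A\wedge B|C)\equiv0$ if every set in the sum (2) belongs to $V$. The *intersection property* requires that $I_V(X\wedge Z|Y\cup C)\equiv0$ and $I_V(Y\wedge Z|X\cup C)\equiv0$ together imply $I_V((X\cup Y)\wedge Z|C)\equiv0$.

The graph $G_V$ on $N$ has the nonvanishing pairs as its edges. A graph $G$ *represents* $V$ if $K\in V$ whenever the induced graph $G[K]$ is disconnected.

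**Definition 2. (CI and its defect)** A *CI* is a tuple $(B_1\perp\dots\perp B_r|C)$ of disjoint sets, with $r\ge2$ and all $B_i$ nonempty. A polymatroid $h$ satisfies it if
$$h(B_1\cup\dots\cup B_r\cup C)-h(C)=\sum_i\bigl(h(B_i\cup C)-h(C)\bigr).$$
Its *defect* is the number of elements outside $B_1\cup\dots\cup B_r\cup C$. A list $\Psi$ of CIs *faithfully represents* $V$ if the polymatroids satisfying $\Psi$ are exactly those in $\Lambda(V)$.

FCIs are the CIs of defect zero. For them, Definition 2 agrees with faithful representation in [1], since $\Lambda(V)$ determines $V$. Note that $u_K$ violates a CI exactly when $K$ avoids $C$ and meets at least two of the $B_i$.

Logarithms are to base two. An *entropy function* is a function $A\mapsto H(X_A)$. For $t\ge0$, the function $tu_K$ is one: give the same variable of entropy $t$ to all elements of $K$.

A distribution is *strictly positive* if its support is the whole product of the alphabets. One-letter alphabets are allowed. Combining independent random vectors coordinatewise adds their entropy functions and preserves strict positivity. We call $V$ *positively realisable* if $V=V(h)$ for the entropy function $h$ of a strictly positive distribution.

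We use two standard facts.

**Lemma 1.** Let $G$ be a graph on $N$ and $p$ a strictly positive distribution.

1. ([4, 13]) If $p$ is a product of factors indexed by cliques of $G$, then $\mu(K)=0$ whenever $G[K]$ is disconnected.
2. (Hammersley–Clifford; see [4, Theorem 3.9] and its proof.) Suppose that any two nonadjacent variables are independent given all the others. Fix a configuration $o$. Then
$$p(x)=c\prod_{v\in N}\nu_v(x_v)\prod_Q\psi_Q(x_Q).\tag{4}$$
Here each $\nu_v$ is a probability distribution, and $Q$ ranges over the cliques with at least two vertices. Each $\psi_Q$ is positive, and equals $1$ if $x_v=o_v$ for some $v\in Q$.

## 3. CHARACTERISATION AND CLASSIFICATION OF CI

### 3.1. Properties of CIs

**Definition 3. ($k$-perfect vanishing set)** For $|K|\ge2$, let $H_V(K)$ be the graph on $K$ in which two elements are adjacent if some nonvanishing proper subset of $K$ contains both. We call $K$ *covered* if $H_V(K)$ is complete.

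The set $V$ is *$k$-perfect* if, for every $K\in V$, deleting some set of at most $k$ vertices from $H_V(K)$ leaves at least two components. Let $\kappa(V)$ be the least such $k\ge0$, or $\infty$ if there is none.

Thus $\kappa(V)=\infty$ if some vanishing $K$ is covered, and $\kappa(V)\le n-2$ otherwise. The set $V$ is 0-perfect exactly when the union of any two intersecting nonvanishing sets is nonvanishing. This is a restatement of perfectness in [1].

**Theorem 1. (Representation by CIs of bounded defect)** For every vanishing set $V$ and integer $k\ge0$, the following are equivalent.

1. $V$ is $k$-perfect.
2. Some list of CIs of defect at most $k$ faithfully represents $V$.
3. For some list of CIs of defect at most $k$, an entropy function satisfies the list if and only if it belongs to $\Lambda(V)$.

*Proof.* Assume 1). For each $K\in V$, choose a partition $K=A\cup B\cup W$ such that $A,B\ne\emptyset$, $|W|\le k$, and no nonvanishing subset of $K$ meets both $A$ and $B$. Put into $\Psi$ the CIs
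$$(A\perp B\,|\,\bar K\cup W'),\qquad W'\subseteq W.$$
They have defect at most $k$, and by (2) they hold on $\Lambda(V)$.

Conversely, let $h$ satisfy $\Psi$. Take $K\in V$ with its partition, and fix $a\in A$ and $b\in B$. For $\{a,b\}\subseteq L\subseteq K$, the chain rule gives
$$0\le I_h(a\wedge b|\bar L)\le I_h\bigl(A\wedge B\,|\,\bar K\cup(W\setminus L)\bigr)=0 .$$
Möbius inversion of (3) yields $\mu_h(K)=0$. This proves 2), which clearly implies 3).

Assume 3), and let $K\in V$. The entropy function $u_K$ is not in $\Lambda(V)$, so it violates some $(B_1\perp\dots\perp B_r|C)$ in the list. After relabelling, both
$$A=K\cap B_1\quad\text{and}\quad B=K\cap(B_2\cup\dots\cup B_r)$$
are nonempty. As $K$ avoids $C$, the set $W=K\setminus(A\cup B)$ has at most $k$ elements. If a nonvanishing $L\subseteq K$ met both $A$ and $B$, then $u_L\in\Lambda(V)$ would violate the same CI. Hence deleting $W$ disconnects $H_V(K)$. □

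**Example 1.** Let $0\le k\le n-2$. Choose $S$ with $|S|=k+2$ and distinct $a,b\in S$, and put $V=\{K:\{a,b\}\subseteq K\subseteq S\}$. For $K\in V$, the graph $H_V(K)$ lacks only the edge $ab$. Hence $\kappa(V)=k$, and every level of the hierarchy occurs.

### 3.2. Signs of the atoms

A *sign pattern* $\sigma$ assigns $+$, $0$ or $-$ to each set with at least two elements. The sign pattern of $h$ records the signs of its atoms, and so refines $V(h)$.

The next construction is an explicit binary instance of Dilworth truncation [5]. Ke and Chen [3] use geometric truncation to produce the single negative atom of an MRF on a cycle.

**Lemma 2.** Let $|K|\ge2$, and let $\mathcal L$ be a family of nonempty proper subsets of $K$ such that every pair in $K$ lies in some member. Then
$$f_{K,\mathcal L}=\sum_{L\in\mathcal L}u_L-u_K$$
is the entropy function of linear functions of independent fair bits.

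*Proof.* Take independent fair bits $Y_L$, $L\in\mathcal L$. For $a\in K$, let $\mathcal L_a$ consist of the members containing $a$, and put
$$X_a=(Y_L\oplus Y_{L'}:L,L'\in\mathcal L_a).$$
The variables outside $K$ are constant.

Let $\emptyset\ne A\subseteq K$ and $\mathcal L_A=\bigcup_{a\in A}\mathcal L_a$. The families $\mathcal L_a$ intersect pairwise. Hence $X_A$ determines, and is determined by, all the sums $Y_L\oplus Y_{L'}$ with $L,L'\in\mathcal L_A$. Its entropy is therefore $|\mathcal L_A|-1=f_{K,\mathcal L}(A)$. □

**Theorem 2. (Sign patterns)** The following are equivalent for a sign pattern $\sigma$.

1. It is the sign pattern of a polymatroid.
2. It is the sign pattern of random variables that are linear functions of independent fair bits.
3. Whenever $\sigma(K)=-$, every pair in $K$ lies in some $L\subset K$ with $\sigma(L)=+$.

*Proof.* Clearly 2) implies 1). The sum (3) is nonnegative for a polymatroid, so 1) implies 3). Given 3), let $\mathcal L(K)=\{L\subset K:\sigma(L)=+\}$ and
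$$h=\sum_{\sigma(L)=+}u_L+\sum_{\sigma(K)=-}f_{K,\mathcal L(K)}.$$
This function has sign pattern $\sigma$, and Lemma 2 gives 2). □

**Corollary 1.** Suppose $\kappa(V)=\infty$. Then the entropy functions in $\Lambda(V)$ cannot be singled out by requiring equality in any collection of linear information inequalities, of Shannon type or otherwise.

*Proof.* Let $K\in V$ be covered, and let $\mathcal L$ consist of its nonvanishing subsets. Let $\ell$ be a linear functional that is nonnegative on entropy functions and zero on those in $\Lambda(V)$. Then
$$\ell(f_{K,\mathcal L})+\ell(u_K)=\sum_{L\in\mathcal L}\ell(u_L)=0.$$
Both terms on the left are nonnegative. Hence $\ell(u_K)=0$, although $u_K\notin\Lambda(V)$. □

### 3.3. Markov random fields

The distributions constructed so far are in general not strictly positive. Strict positivity restricts the possible vanishing sets, so we need other building blocks. The use of independent Markov chains for such constructions goes back to Geiger and Pearl [2].

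**Lemma 3.** For every walk $v_0,\dots,v_m$ in a graph, there is a strictly positive distribution that factorises over the edges of the walk and has the following atoms. They are positive on the sets $\{v_i,\dots,v_j\}$, $i\le j$, and zero on all other sets.

*Proof.* Let $Y_0,\dots,Y_m$ be the stationary Markov chain on $\{\pm1\}$ with transition probabilities $(1+yy'/2)/2$. By Lemma 1, its atoms vanish except on intervals of indices. Its singleton atoms are positive.

By (3), the atom of $[i,j]$ with $i<j$ is the mutual information of $Y_i$ and $Y_j$ given the variables outside $[i,j]$. The conditional law of this pair has the form
$$\alpha(y_i)\,(1+2^{i-j}y_iy_j)\,\beta(y_j),\qquad \alpha,\beta>0.$$
This is not a product, so the atom is positive.

Now put $X_v=(Y_i:v_i=v)$. The entropy function of $X$ is $\sum_{i\le j}\mu_Y([i,j])\,u_{\{v_i,\dots,v_j\}}$. □

**Lemma 4.** Suppose that $G[K]$ is connected and is not a path. For every real $t$, there is a strictly positive distribution with $\mu(K)=t$ that factorises over the edges of $G[K]$ and is constant outside $K$.

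*Proof.* The set of attainable values is closed under addition. It is also an interval containing $0$, since the normalised powers $p^s$, $0\le s\le1$, join any such distribution $p$ to the uniform one. Lemma 3, applied to a walk with vertex set $K$, gives a positive value. It remains to find a negative value.

Suppose first that $G[K]$ has a vertex of degree at least three. Then it has a spanning tree with at least three leaves, say $a,b,c$. For independent fair bits $Y_1,Y_2$, let
$$X_a=Y_1,\qquad X_b=Y_2,\qquad X_c=Y_1\oplus Y_2,$$
and let $X_v=(Y_1,Y_2)$ for the other $v\in K$. The entropy function is
$$u_{K\setminus a}+u_{K\setminus b}+u_{K\setminus c}-u_K.$$
The distribution is proportional to a product, over the tree edges, of indicators that the two endpoints are consistent. Replace the zeros of these indicators by $\varepsilon>0$ and normalise. By continuity, $\mu(K)<0$ for small $\varepsilon$.

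Otherwise $G[K]$ is a cycle of length $m\ge3$. If the atoms of $h$ are supported on connected subsets of this cycle, then
$$\mu_h(K)=h(K)+\sum_{v\in K}h(v)-\sum_{\text{edges }vw}h(\{v,w\}).$$
Indeed, the right side is $1$ for $u_K$. For $u_L$, where $L$ is a proper arc with $r$ vertices, it is $1+r-(r+1)=0$.

Take binary variables. Require disagreement across one edge and agreement across all the others. Give each configuration the weight $\varepsilon^j$, where $j$ is the number of violated requirements. This number is always odd. As $\varepsilon\to0$, the distribution therefore tends to the uniform one on the $2m$ configurations with $j=1$. With $H_2$ denoting binary entropy,
$$\mu(K)\longrightarrow 1+\log m-mH_2(1/m)=1-\log\Bigl(1+\frac1{m-1}\Bigr)^{m-1}<0 .\qquad\square$$

A polymatroid is *faithful to $G$* if $I_h(a\wedge b|C)=0$ holds exactly when $C$ separates $a$ from $b$ in $G$.

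**Theorem 3. (Sign patterns of faithful MRFs)** For a graph $G$ on $N$ and a sign pattern $\sigma$, the following are equivalent.

1. Some polymatroid faithful to $G$ has sign pattern $\sigma$.
2. Some strictly positive distribution faithful to $G$ has sign pattern $\sigma$.
3. For $|K|\ge2$, we have $\sigma(K)=0$ if $G[K]$ is disconnected, and $\sigma(K)=+$ if $G[K]$ is a path.

*Proof.* Clearly 2) implies 1). Assume 1). If $a,b$ lie in different components of $G[K]$, then $I_h(a\wedge b|\bar L)=0$ for all $\{a,b\}\subseteq L\subseteq K$. Inversion of (3) gives $\mu_h(K)=0$. If $G[K]$ is a path with ends $a,b$, then (3) reduces to
$$\mu_h(K)=I_h(a\wedge b|\bar K),\tag{5}$$
which is positive. This proves 3).

Assume 3), and start with constant variables. Go through the connected sets $K$ that do not induce paths, in order of nonincreasing size. For each, add an independent component from Lemma 4 that brings the current value of $\mu(K)$ to $1$, $0$ or $-1$, as $\sigma$ prescribes. This changes only atoms of connected subsets of $K$, so the earlier choices are preserved.

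Next, for every induced path, add the component from Lemma 3 along that path. It changes only atoms of subpaths, which are again induced paths.

Every component has zero atoms on disconnected sets. Thus (5) applies to each component and shows that its atoms on induced paths are nonnegative. The last step makes their sums positive, so the sign pattern is $\sigma$.

Separation implies independence by (2). If $C$ does not separate $a$ from $b$, some induced path joins them and avoids $C$. The component along that path contributes positively to $I(a\wedge b|C)$, and all other components contribute nonnegatively. Hence the distribution is faithful to $G$. □

### 3.4. Markov random fields with forbidden transitions

We now allow induced paths to vanish. For this we adapt the graph-theoretic notion of a forbidden transition [11].

**Definition 4. (Traced set)** A *graph with forbidden transitions* is a pair $(G,T)$, where $T$ is a family of three-element sets that induce paths in $G$. A walk is *admissible* if no three consecutive vertices form a member of $T$. Repeated vertices and immediate reversals are allowed. A set is *traced* if it is the vertex set of an admissible walk.

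For a vanishing set $V$, let $T_V$ consist of the vanishing triples that induce paths in $G_V$.

Suppose that the atom of a non-edge $\{u,w\}$ vanishes. By (3), the atom of a path $u,v,w$ then vanishes if and only if $(u\perp w\,|\,N\setminus\{u,v,w\})$ holds. This is a CI of defect one.

**Theorem 4. (Global Markov property)** Let $(G,T)$ be a graph with forbidden transitions on $N$.

1. Suppose that a strictly positive distribution has zero atoms on all non-edges of $G$ and all members of $T$. Then $\mu(K)=0$ for every set $K$ that is not traced. Consequently, $(A\perp B|C)$ holds whenever every admissible walk from $A$ to $B$ meets $C$.
2. Some strictly positive distribution satisfies the hypothesis of 1), has $\mu(K)>0$ for every traced $K$, and satisfies no further CI $(A\perp B|C)$.

*Proof.* We first prove 1). Let $K$ be a set that is not traced, so that $|K|\ge2$. By (1), $\mu(K)$ is the average of the atom of $K$ in the conditional distributions of $X_K$ given $X_{\bar K}$. Each of these distributions is strictly positive. It also satisfies the CIs associated with the non-edges and forbidden triples inside $K$. We may therefore assume $K=N$. Write the distribution as in (4).

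*Step 1: an identity at each vertex.* Fix $v$. Join two distinct neighbours $u,w$ of $v$ unless $\{u,v,w\}\in T$, and call the components of this auxiliary graph the *ports* of $v$. If a clique $Q$ contains $v$, then $Q\setminus v$ lies in one port. For a port $P$, let $f_{v,P}(x_v,x_P)$ be the product of the $\psi_Q$ with $v\in Q$ and $Q\setminus v\subseteq P$. Put
$$Z_v(x)=\sum_s\nu_v(s)\prod_P f_{v,P}(s,x_P).$$
The marginal distribution on $N\setminus v$ is
$$c\,Z_v\prod_{u\ne v}\nu_u\prod_{Q\not\ni v}\psi_Q .$$

Let $u,w$ lie in different ports. Then they are nonadjacent and $\{u,v,w\}\in T$. In this marginal they are independent given the remaining variables, so its logarithm has zero mixed differences in $(x_u,x_w)$. No factor other than $Z_v$ involves both variables. Hence the increments of $\log Z_v$ in one port do not depend on the coordinates in other ports.

Since $f_{v,P}(s,o_P)=1$, changing the coordinates from $o$ to $x$ one port at a time gives
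$$\sum_s\nu_v(s)\prod_P f_{v,P}(s,x_P)=\prod_P\sum_s\nu_v(s)f_{v,P}(s,x_P).\tag{6}$$

*Step 2: splitting all the vertices.* Let $\hat G$ have a vertex $(v,P)$ for every port $P$ of every $v$. Join $(u,P)$ to $(v,P')$ if $v\in P$ and $u\in P'$. Write $\pi(v,P)=v$. Each clique $Q$ in (4) lifts to the clique
$$\hat Q=\{(v,P):v\in Q,\ Q\setminus v\subseteq P\}.$$
Let $z$ assign to each $(v,P)$ a letter from the alphabet of $v$, and put $\Phi(z)=\prod_Q\psi_Q(z_{\hat Q})$. For $S\subseteq N$, equation (4) gives
$$p(x_{\bar S})=c\prod_{v\notin S}\nu_v(x_v)\cdot\mathbb E\,\Phi(z).\tag{7}$$
Here all coordinates over $v\notin S$ equal $x_v$. All coordinates over $v\in S$ equal one random letter with law $\nu_v$, and these letters are independent.

Take the vertices $v\in S$ in turn, and replace the common letter over $v$ by independent letters with law $\nu_v$, one for each port. We claim that this does not change $\mathbb E\,\Phi$.

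Indeed, fix all coordinates not over $v$. For a neighbour $u$ of $v$, every clique containing $u$ and $v$ uses the same coordinate over $u$, namely that of the port containing $v$. Call its value $x'_u$. The factors involving $v$ then multiply to $\prod_Pf_{v,P}(z_{(v,P)},x'_P)$, and (6) proves the claim.

After these replacements all random coordinates are independent. So $\mathbb E\,\Phi$ is a product over the components $D$ of $\hat G$, and the factor of $D$ depends on $S$ only through $S\cap\pi(D)$. Take negative logarithms in (7) and average over $x$ under $p$. This gives
$$h(\bar S)=c_0+\sum_{v\notin S}c_v+\sum_D g_D\bigl(S\cap\pi(D)\bigr)\tag{8}$$
for suitable constants $c_0,c_v$ and set functions $g_D$.

*Step 3: every $\pi(D)$ is traced.* Take a walk in $\hat G$ with vertex set $D$, and project it to $G$. Suppose that $u,v,w$ are consecutive and $u\neq w$. If this occurrence of $v$ comes from $(v,P)$, then $u,w\in P$. Hence there is a sequence $u=y_0,y_1,\dots,y_r=w$ in $P$ with no $\{y_i,v,y_{i+1}\}$ in $T$. Replace this occurrence of $v$ by
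$$v,y_1,v,y_2,\dots,y_{r-1},v.$$
The inserted vertices lie in $P\subseteq\pi(D)$. Doing this at every such occurrence produces an admissible walk with vertex set $\pi(D)$.

As $N$ is not traced, every $\pi(D)$ is a proper subset of $N$. Each term of (8) is therefore unaffected by whether some particular element lies in $S$. Its alternating sum over $S$ is zero, so $\mu(N)=0$ by (1).

Finally, a traced set that meets $A$ and $B$ and avoids $C$ contains an admissible walk from $A$ to $B$ avoiding $C$. The assertion about CIs thus follows from (2).

To prove 2), choose one admissible walk for each traced set, and combine independent components from Lemma 3. Segments of admissible walks are admissible. Hence the atoms are positive on traced sets and zero elsewhere. Neither a non-edge nor a member of $T$ is traced, so the hypothesis of 1) holds. By (2), there are no further CIs. □

**Theorem 5. (Positive realisation of 1-perfect sets)** A 1-perfect set $V$ is positively realisable if and only if every nonvanishing set is traced in $(G_V,T_V)$. In that case, $V$ consists exactly of the nonempty sets that are not traced.

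*Proof.* Necessity is part 1) of Theorem 4. By part 2), it remains to show that no traced set $K$ belongs to $V$.

Suppose otherwise. Choose a partition $K=A\cup B\cup W$ such that $A,B\ne\emptyset$, $|W|\le1$, and no nonvanishing subset of $K$ meets both $A$ and $B$. In a walk tracing $K$, take a shortest segment joining $A$ and $B$. Up to reversal, it is $a,b$ or $a,w,b$, with $a\in A$, $b\in B$ and $w\in W$.

The pair $\{a,b\}$ vanishes, so it is not an edge. The segment is therefore $a,w,b$, and these vertices induce a path. Their set also vanishes, so it belongs to $T_V$. This contradicts admissibility. □

**Example 2.** Let $n=4$, and let the nonvanishing sets be $N$ and the four edges of a 4-cycle. Then $\kappa(V)=1$, and $G_V$ represents $V$.

The intersection property also holds. For nonempty $X,Y,Z$, its hypotheses would exclude all edges between $Z$ and $X\cup Y$, whereas each vertex has only one non-neighbour.

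However, all four triples are forbidden, so $N$ is not traced and $V$ is not positively realisable. This small obstruction also follows from Spohn's rule for strictly positive distributions [10].

### 3.5. Summary

We first relate these results to earlier work. CIs that survive all further conditioning were studied by Matúš [6]. Niepert, Van Gucht and Gyssens [7] axiomatised their implications using Möbius inversion and the functions $u_K$, and our proof of Theorem 1 uses the same tools.

Padrol, Pilaud and Poullot [8] showed that the simplices in the deformation cone of a hypergraphic polytope form a basis of its span. For polymatroids and with no bound on the defect, Theorem 1 is essentially their result in different language. Theorem 1 adds the exact defect required, and Corollary 1 rules out descriptions by non-Shannon inequalities.

Yeung et al. [12] proved that an MRF can have a negative atom unless its graph is a union of disjoint paths. Theorem 3 determines all signs simultaneously for faithful MRFs. When $T=\emptyset$, Theorem 4 is the classical passage from the pairwise to the global Markov property, together with its completeness [2, 4].

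The following classification refines [1, Theorem 5].

**Theorem 6. (Classification of vanishing sets)** Every vanishing set $V$ falls into exactly one of three cases.

*Case 1: $\kappa(V)\le1$.*

1. $V$ is faithfully represented by CIs of defect at most $\kappa(V)$, and this bound is optimal.
2. $V$ is positively realisable if and only if every nonvanishing set is traced in $(G_V,T_V)$. For $\kappa(V)=0$, this is equivalent to the intersection property.

*Case 2: $2\le\kappa(V)\le n-2$.* The set $V$ is faithfully represented by CIs of defect at most $\kappa(V)$, and this bound is optimal.

*Case 3: $\kappa(V)=\infty$.* No list of CIs faithfully represents $V$. Nor do equalities in linear information inequalities single out the entropy functions in $\Lambda(V)$.

In Cases 2 and 3, the tracing condition remains necessary for positive realisability. In every case, if no induced path of $G_V$ vanishes, then $V$ is positively realisable if and only if $G_V$ represents $V$.

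*Proof.* The assertions on representation are Theorem 1 and Corollary 1. Those on tracing follow from Theorems 4 and 5.

If $\kappa(V)=0$, every connected set of at least two vertices in $G_V$ is nonvanishing, and $T_V$ is empty. The tracing condition then says that $V$ consists of the disconnected sets of $G_V$. For perfect sets, this is equivalent to the intersection property [1, Proposition 4 and Theorem 4].

For the last assertion, necessity holds because traced sets are connected. For sufficiency, apply Theorem 3 to $G_V$, with $\sigma=0$ on $V$ and $\sigma=+$ elsewhere. □

## 4. EXTENSIONS

Theorems 1 and 2 give the same answers for polymatroids and for entropy functions. We now determine when these two classes coincide inside $\Lambda(V)$.

**Lemma 5.** Let $X,Y$ be independent, with $H(X),H(Y)\le\eta$ and $0<\eta\le1/2$. For every $Z$,
$$I(X;Y|Z)\le\frac{14\,\eta}{\log(1/\eta)}.$$

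*Proof.* Denote a most likely value of each of $X,Y$ by $0$. Put $\alpha=\Pr(X\ne0)$, $\beta=\Pr(Y\ne0)$ and $\delta=\eta/\log(1/\eta)$. From $H(X)\ge-\log(1-\alpha)\ge\alpha$ we get $\alpha\le\eta$. Then $H(X)\ge\alpha\log(1/\alpha)$ gives $\alpha\le\delta$. The same bounds hold for $\beta$.

Let $q$ be the law of $(X,Y)$ given $Z=z$, and put $r=(q_X+p_X)/2$ and $s=(q_Y+p_Y)/2$. Then $r(0),s(0)\ge1/4$. Mutual information is the least divergence from a product distribution, so
$$I(X;Y|Z=z)\le\sum_{x,y}q(x,y)\log\frac{q(x,y)}{r(x)s(y)}.$$
We bound the terms and average over $z$.

- The term $(0,0)$ is at most $-\log r(0)-\log s(0)\le3(1-r(0))+3(1-s(0))$. Its average is at most $3(\alpha+\beta)$.
- If exactly one of $x,y$ is $0$, the ratio is at most $8$. These terms contribute at most $3(\alpha+\beta)$.
- If neither is $0$, the ratio is at most $4/(p_X(x)p_Y(y))$. By independence, these terms contribute at most $2\alpha\beta+\beta H(X)+\alpha H(Y)$.

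The total is at most $14\delta$. □

**Theorem 7. (Exactness of the polymatroidal description)** The following are equivalent for every vanishing set $V$.

1. No nonvanishing set is covered.
2. Every polymatroid in $\Lambda(V)$ has nonnegative atoms.
3. Every polymatroid in $\Lambda(V)$ is an entropy function.

*Proof.* Assume 1). For nonvanishing $K$, choose nonadjacent $a,b$ in $H_V(K)$. By (3), $\mu_h(K)=I_h(a\wedge b|\bar K)\ge0$ on $\Lambda(V)$. This proves 2). Nonnegative combinations of the $u_K$ are entropy functions, so 2) implies 3).

Now suppose that a nonvanishing $K$ is covered. Choose a minimal family $\mathcal L$ of nonvanishing proper subsets covering its pairs. By minimality, some pair $a,b$ lies in exactly one member $L_0$. Take $c\in K\setminus L_0$. By Lemma 2 and (2), the function $f=f_{K,\mathcal L}$ belongs to $\Lambda(V)$ and satisfies
$$I_f(a\wedge b|\emptyset)=0,\qquad I_f(a\wedge b|c)=1,\qquad f(a),f(b)\le|\mathcal L|.$$
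For every $t>0$ we have $tf\in\Lambda(V)$. If $tf$ is an entropy function and $t|\mathcal L|\le1/2$, Lemma 5 gives
$$\log\frac1{t|\mathcal L|}\le14\,|\mathcal L|.$$
This fails for small $t$. Hence 3) implies 1). □

**Remark 1.** For MRFs, the equivalence of 1) and 2) is the theorem of [12] recalled above. For perfect sets, it is closely related to the description of simplicial deformation cones in [9]. The failure of 3) for $n=3$ and $V=\emptyset$ is due to Zhang and Yeung [14].

For MRFs, Ke and Chen [3] determine when all polymatroids are limits of entropy functions, and when all integer-valued ones are entropy functions. Theorem 7 treats exact realisation of all real-valued polymatroids, for arbitrary vanishing sets.

## 5. CONCLUSION

Perfectness is the lowest level of a hierarchy: the connectivity of the graphs $H_V(K)$ determines how many variables the CIs representing $V$ must omit. Related covering conditions determine the possible signs of the atoms, and whether every polymatroid in $\Lambda(V)$ is an entropy function.

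For strictly positive distributions, we have characterised realisability for all 1-perfect sets and for all sets in which no induced path of $G_V$ vanishes. For the remaining sets we have proved only a necessary condition, and their characterisation is left open.
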